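# The Perils of Multiplying Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The costs in a planning problem are often products of forecasts (e.g., a predicted quantity times a predicted price). Cameron, Hartford, Lundy, and Leyton-Brown proved that forecasting each factor by its exact mean and then optimizing can be unboundedly worse than training the forecasts end-to-end. Their proof makes two families of decision variables compete under a covering constraint and tunes their costs so that the means misrank them. We give a proof with one family, no coupling constraint, and no tuning. A single coin makes the product of the means the negative of the mean product, so the two-stage approach *maximizes* the true loss over the unit cube. In dimension $d$ the ratio of losses is exactly $d+1$. The same idea gives ratio $d$ for every non-affine way of combining two targets, with no regularity assumption, where the earlier result asserted only a strict inequality.

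## 1 Introduction

Optimizers are routinely handed costs that were assembled from separate forecasts. Consider a firm deciding whether to sign a contract whose cost is a quantity times a unit price. Half the time the quantity is $2$ and the price is $1$. Otherwise there is a rebate, making the price $-3$, but the quantity is $0$. The contract never earns money, and it costs $1$ on average. Yet the mean quantity is $1$ and the mean price is $-1$, so a firm that multiplies its forecasts expects a profit. Offered $d$ such contracts, it signs them all.

This firm follows the *two-stage* approach: it predicts means and then optimizes. The *end-to-end* approach instead chooses predictions for the quality of the decisions they produce. The main theorem of Cameron et al. (2022, Theorem 3.4) says that, when coefficients are products of two targets, the ratio between the losses of these approaches can tend to infinity with the dimension, even with unlimited data and model capacity.

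We show that the example above is all that the theorem requires. Specifically, (1) we turn it into a self-contained proof of a few lines, at the original growth rate; (2) we extend the argument to an unbounded gap for every non-affine combination of targets, which also reproves and strengthens Theorem 3.7 of Cameron et al.; and (3) we explain why negative numbers appear in these constructions, and how to remove them for products.

Section 2 compares our argument with earlier work. Section 3 gives the model and the results, and Section 4 concludes. The appendix contains the proofs, none of which uses a result from the literature.

## 2 Related Work

Training a predictor through a downstream optimization problem was developed by Donti, Amos, and Kolter (2017), Wilder, Dilkina, and Tambe (2019), and Elmachtoub and Grigas (2022), among others. Mandi et al. (2024) and Liu (2026) survey the area. It is well known that conditional means suffice for objectives that are linear in the targets and can fail otherwise. Stochastic programming measures this failure by the *value of the stochastic solution* (Birge 1982). Agrawal et al. (2012) bound the related cost of treating dependent variables as independent.

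The closest work is Cameron et al. (2022), which contains the only earlier proof of the theorem that we know. It uses a linear program with $2d$ variables in $[0,1]$ whose sum must be at least $d$. Half of the variables have a random pair of targets, equal to $(0,N)$ or $(N,0)$. The other half have the fixed pair $(N/2-\epsilon,N/2-\epsilon)$, chosen so that its product lies between the true and the predicted cost of the random pair. The proof solves the covering problem under both cost vectors and compares the solutions. It identifies the end-to-end decision with the stochastic optimum, a step justified separately by their Lemma 3.5.

From that paper we take the model, the use of a two-point distribution to separate the mean of a function from its value at the mean, and the repetition of one error across many coordinates. That covariance can give $\mathbb E[AB]$ and $\mathbb E[A]\mathbb E[B]$ opposite signs is elementary folklore. Our contribution is to base the proof on the *sign* of one coefficient instead of the *order* of two, which removes most of the construction.

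| | Cameron et al. | Theorem 3.1 below |
|---|---|---|
| Kinds of target pair | two | one |
| Feasible set | cube with a covering constraint | cube |
| Tuning | comparison cost offset by $\epsilon$ | none |
| Finding a decision | compare the families under the constraint | read off a sign |
| End-to-end loss | via the stochastic optimum | one explicit prediction |
| Gap for targets of scale $N$ | order $dN^2$ | exactly $1+dN^2$ |

For a general nonlinear combining function $\gamma$, Cameron et al. use a second construction, which compares a random pair with its mean shifted by $\pm(\epsilon,\epsilon)$. That step needs $\gamma$ to respond suitably to the shift. For $\gamma(a,b)=(a-b)^2$, for example, the shift has no effect and the predicted costs tie. Our Theorem 3.2 uses no perturbation.

## 3 Characterizing the Gap by Sign Reversal

We work in the model of Cameron et al. (2022). Given features $x$, the targets $Y=(Y_1,\dots,Y_d)$ are drawn from $P(Y\mid x)$, where each $Y_i=(Y_{i,1},Y_{i,2})$ is a pair of real numbers. A decision $z$ in a feasible set $\mathcal G$ costs

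$$
f(y,z)=C+\sum_{i=1}^d \gamma(y_i)\,f_i(z), \tag{1}
$$

where $\gamma:\mathbb R^2\to\mathbb R$ turns a pair of targets into a coefficient and the $f_i$ are arbitrary real functions. The *loss* of $z$ is $\mathcal L(z;x)=\mathbb E[f(Y,z)\mid x]$.

Both approaches make a point prediction $\hat y\in(\mathbb R^2)^d$ and then minimize the *proxy* $f(\hat y,\cdot)$ over $\mathcal G$. Neither suffers estimation error. Two-stage predicts $\hat y=\mathbb E[Y\mid x]$, while end-to-end uses a prediction whose resulting decision has the least loss. The *gap* is

$$
\mathcal L(z^*_{\text{two-stage}};x)\,\big/\,\mathcal L(z^*_{\text{end-to-end}};x).
$$

In our constructions $Y$ is independent of the features, so the results hold for every $x$ and we omit it. We start with the main theorem, in an exact form.

**Theorem 3.1.** *Let $\gamma(a,b)=ab$. For every $d\ge1$, there are a linear program with objective of the form (1) and a two-point distribution of targets for which the gap is $d+1$. In particular, the gap tends to infinity as $d\to\infty$.*

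The idea is to make the loss $1+\sum_i z_i$ and the two-stage proxy $1-\sum_i z_i$, so that minimizing the second maximizes the first. The growth comes from the dimension alone. The target values and $C=1$ do not depend on $d$, every realized cost is at least $1$, and no ties are broken. Multiplying the targets by $N>0$ multiplies every coefficient by $N^2$ and gives gap $1+dN^2$, the order obtained in the original proof.

The same two functions can be produced from almost any $\gamma$. Call $\gamma$ *affine* if $\gamma(a,b)=c_0+c_1a+c_2b$ for some constants. Cameron et al. call such functions linear.

**Theorem 3.2.** *Let $\gamma:\mathbb R^2\to\mathbb R$ be any function that is not affine. For every $d\ge2$, there are a linear program with objective of the form (1) and a two-point distribution of targets for which the gap is $d$.*

A non-affine $\gamma$ has a coefficient whose true and predicted values differ, and an affine map sends any two distinct numbers to $1$ and $-1$. One deterministic pair of targets supplies the constant term of that map. As before, the numerical constants do not depend on $d$. This gives a dichotomy, whose affine case is Theorem 3.8(i) of Cameron et al.

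**Corollary 3.2.1.** *If $\gamma$ is affine, two-stage minimizes the loss for every objective of the form (1) with integrable targets. Otherwise, the worst-case gap tends to infinity with $d$.*

The model allows targets and functions $f_i$ of either sign, and we use this freedom. The next result explains why.

**Proposition 3.3.** *Consider an objective of the form (1), with all $Y_i$ and $\gamma(Y_i)$ integrable.*

*(i) If $\gamma(a,b)=ab$ and the pairs $Y_i$ are nonnegative and identically distributed, then two-stage minimizes the loss.*

*(ii) If $1\le\gamma\le2$, $C>0$, and every $f_i\ge0$, then the gap is at most $4$.*

By (i), a proof for products needs either a signed target or a second kind of pair. By (ii), Theorem 3.2 cannot hold for all non-affine $\gamma$ with $C>0$ and nonnegative $f_i$.

For products, everything can be made nonnegative at the price of that second kind of pair. Let a fair coin set $Y_1,\dots,Y_{d-1}$ all to $(0,2)$ or all to $(2,0)$, let $Y_d=(1,1)$, and take

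$$
f(y,z)=1+\sum_{i<d}\bigl[\,2\gamma(y_i)(1-z_i)+\gamma(y_d)z_i\,\bigr],\qquad z\in[0,1]^{d-1}.
$$

In both scenarios the cost is $1+\sum_i z_i$, so predicting either scenario gives the optimal loss $1$. At the mean, the proxy is $1+\sum_i(2-z_i)$, so two-stage sets every $z_i=1$ and has loss $d$. Up to a term that does not involve $z$, this is an instance of the construction for Theorem 3.2. It is also essentially the example of Cameron et al., which can thus be read as a sign reversal in the difference of two costs.

## 4 Conclusions

The unbounded gap between two-stage and end-to-end learning follows from one coefficient whose sign the means get wrong, repeated $d$ times. Competing families of variables, coupling constraints, and perturbations are unnecessary. After an affine rescaling, the same reversal occurs for every non-affine way of combining two targets.

## A Appendix

**Proof of Theorem 3.1.** Take $f(y,z)=1+\sum_{i=1}^d y_{i,1}y_{i,2}z_i$ on $[0,1]^d$. Let a fair coin set all the pairs to $(2,1)$ or all to $(0,-3)$. The mean product is $1$ and the mean pair is $(1,-1)$, so

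$$
\mathcal L(z)=1+\sum_i z_i,\qquad f(\mathbb E[Y],z)=1-\sum_i z_i. \tag{2}
$$

Two-stage therefore sets every $z_i=1$ and has loss $d+1$. Predicting $(2,1)$ for every pair makes all coefficients positive and forces $z=0$. This attains the least possible loss, so end-to-end has loss $1$. ∎

**Proof of Theorem 3.2.** Since $\gamma$ is not affine, there is a random point $U\in\mathbb R^2$ with two possible values for which $s=\mathbb E[\gamma(U)]$ differs from $t=\gamma(\mathbb E[U])$. Indeed, otherwise $\gamma$ would be affine on every segment, and hence on every line. Then $h=\gamma-\gamma(0)$ would satisfy $h(ru)=rh(u)$ for all real $r$ and $h(u+u')=2h\bigl(\tfrac{u+u'}2\bigr)=h(u)+h(u')$, making $h$ linear.

As $\gamma$ is not identically zero, we can fix $v$ with $\gamma(v)\ne0$. Since $s\neq t$, there are real $\alpha,\beta$ with

$$
\alpha s+\beta\gamma(v)=1,\qquad \alpha t+\beta\gamma(v)=-1.
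$$

Let $Y=(U,\dots,U,v)$ and

$$
f(y,z)=1+\sum_{i<d}\bigl(\alpha\gamma(y_i)+\beta\gamma(y_d)\bigr)z_i,\qquad z\in[0,1]^{d-1}.
$$

This has the form (1), with $f_i(z)=\alpha z_i$ for $i<d$ and $f_d(z)=\beta\sum_{i<d}z_i$. Both identities in (2) hold, now with $d-1$ terms in each sum. Two-stage therefore sets every $z_i=1$ and has loss $d$.

The random variable $\alpha\gamma(U)+\beta\gamma(v)$ has mean $1$, so it is positive at some value $u$ of $U$. Predicting $(u,\dots,u,v)$ forces $z=0$, which attains the least possible loss. Hence end-to-end has loss $1$. ∎

**Proof of Corollary 3.2.1.** If $\gamma$ is affine, then $\mathbb E[\gamma(Y_i)]=\gamma(\mathbb E[Y_i])$ for every $i$, so the two-stage proxy equals $\mathcal L$. Otherwise Theorem 3.2 applies. ∎

**Proof of Proposition 3.3.** Write $F=\sum_i f_i$ and $\tilde{\mathcal L}(z)=f(\mathbb E[Y],z)$.

(i) Let $(A,B)$ have the common distribution of the pairs. Then $\mathcal L=C+\mathbb E[AB]\,F$ and $\tilde{\mathcal L}=C+\mathbb E[A]\mathbb E[B]\,F$, and both multipliers are nonnegative. If $\mathbb E[A]\mathbb E[B]>0$, two-stage minimizes $F$ and hence $\mathcal L$. Otherwise $A$ or $B$ vanishes almost surely, so $\mathcal L$ is constant.

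(ii) Both $\mathcal L$ and $\tilde{\mathcal L}$ lie between $C+F$ and $2(C+F)$. So for every feasible $z$,

$$
\mathcal L(z^*_{\text{two-stage}})\le2\tilde{\mathcal L}(z^*_{\text{two-stage}})\le2\tilde{\mathcal L}(z)\le4\mathcal L(z).
$$

Taking $z=z^*_{\text{end-to-end}}$ gives the bound. ∎
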